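# Optimal loss functions for local linear M-estimation under strong dependence and infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Local linear M-estimators of a trend are compared when the errors form a moving average with power-law coefficients of order $j^{-\beta}$ and innovations of tail index $\alpha$, where $\beta>1$ and $1<\alpha\beta<2$. The innovations are normal scale mixtures satisfying a moment condition, such as symmetric stable or Student variables. Least absolute deviations is shown to be the unique best even convex loss with bounded derivative. A convolution-type efficiency bound is then proved for bowl-shaped losses that are Lipschitz outside a compact set and satisfy a mild growth condition at zero. These losses may be non-convex, discontinuous and slowly dependent on the sample size. No fixed loss in this class attains the bound, but local modal regression with a slowly shrinking window does, without knowledge of $\alpha$, $\beta$ or the error law. Among the losses $|x|^p$, $0<p\le1$, efficiency increases as $p$ decreases, as long as $p>(2\alpha\beta-3)/(2\alpha\beta-2)$. Below this value the rate of convergence deteriorates.

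**Keywords** Asymptotic efficiency · Heavy tails · Long-range dependence · Modal regression · Non-convex loss · Stable distribution

## 1 Introduction

Let $\{\xi_j\}$ be i.i.d. symmetric random variables whose tail $P(|\xi_0|>x)$ is regularly varying with index $-\alpha$, $0<\alpha<2$. Consider the model

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i=\sum_{j=0}^\infty a_j\xi_{i-j},\qquad i=1,\dots,n,\tag{1}$$

where $a_j$ decays like $j^{-\beta}$. The errors are long-range dependent when $1<\alpha\beta<2$. Peng and Yao (2004) obtained the limit law of the local least absolute deviations (LAD) estimator of $m$ for stable innovations. Chan and Zhang (2009) treated convex losses with bounded derivative, assuming $\alpha>1$ in the long-range dependent case. Their limit is $\alpha$-stable for $\beta<1$ and $\alpha\beta$-stable for $\beta>1$, and their proofs use the reduction principles of Koul and Surgailis (2001) and Surgailis (2002). The underlying partial sum theory has since been extended to $\alpha\le1$ by Honda (2009) and Liu et al. (2024), and to the critical cases by Xiong et al. (2025).

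Chan and Zhang turned to general losses in the hope of improving on LAD. They pointed to Davis et al. (1992), where $|x|^\alpha$ is the best power loss for autoregressions with $\alpha<1$. However, they did not compare losses, and $|x|^\alpha$ is excluded by their convexity assumption. This leaves a natural question: *which loss is best in model (1)?*

Two answers are familiar from other settings. For independent errors with density $f$, the best loss is $-\log f$. For Gaussian long memory (Beran 1991), and for $\beta<1$ (Koul and Surgailis 2001), the loss makes no difference to first order. For $\beta>1$, which covers all long-range dependent cases when $\alpha\le1$, the limit does depend on the loss. We know of no optimality result in this range.

This paper shows that, for normal scale mixtures, the answer is of a third kind: the loss matters, but the best choice does not depend on the error law.

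- Among even convex losses, LAD is the unique optimum (Theorem 2).
- Over a large class of bowl-shaped losses there is a strictly better bound, and local modal regression attains it (Theorem 3). This contrasts with independent errors, where mode estimators with a shrinking window converge more slowly than the median.
- Among powers $p\le1$, the distinguished exponent is $(2\alpha\beta-3)/(2\alpha\beta-2)$ rather than $\alpha$ (Theorem 4).

The reason is that one large innovation displaces a long run of later errors, by amounts of every size. The error of an estimator is therefore an integral of its sensitivity to displacement. Lemma 1 shows that the mode minimizes this sensitivity for all displacements at once. This is close in spirit to the minimax bias property of the median (Huber 1964). Local modal regression was introduced for independent data by Yao et al. (2012), and the form of the bound follows Hájek (1970). To handle rough losses, we combine a one-step martingale decomposition, as in Wu (2007), with the approach of Kim and Pollard (1990).

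Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. The norm of $L^k(P)$ is written $\|\cdot\|_k$.

## 2 Local linear M-estimator

Fix $x_0\in(0,1)$ and a constant $M_0>|m(x_0)|$. Let $(\widehat m(x_0),\widehat m'(x_0))$ be any measurable minimizer of

$$\sum_{i=1}^n\rho\big(Y_i-a-b(x_i-x_0)\big)K\Big(\frac{x_i-x_0}{h}\Big)\quad\text{over }|a|\le M_0,\ |hb|\le M_0 .$$

The compact parameter set is needed only for non-convex $\rho$. Put

$$N=nh,\qquad\gamma=\alpha\beta,\qquad\theta=1/\beta,\qquad d=1-1/\gamma .$$

Choose $B_N$ with $NP(|\xi_0|^\theta>B_N)\to1$, and let $r_n=B_N/N=N^{-d+o(1)}$. The following conditions are in force throughout.

1. $m$ is twice continuously differentiable near $x_0$.
2. $K$ is an even probability density of bounded variation that vanishes outside $[-1,1]$.
3. $\xi_i=\sigma_i\zeta_i$, where $\{\zeta_i\}$ and $\{\sigma_i\}$ are independent i.i.d. sequences, $\zeta_0$ is standard normal, $\sigma_0>0$ and $E\sigma_0^{-3}<\infty$. The tail $P(|\xi_0|>x)$ is regularly varying with index $-\alpha$.
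4. $a_0=1$ and $a_j=c_0j^{-\beta}(1+O(j^{-\nu}))$ with $c_0>0$ and $0<\nu\le1$. Moreover, $\beta>1$ and $1<\gamma<2$.
5. $h\to0$, $N\to\infty$ and $h^2=O(r_n)$.

Symmetric $\alpha$-stable laws and Student laws with $\alpha$ degrees of freedom satisfy condition 3. Condition 4 gives $0<d<1/2$. Condition 5 includes the bandwidth that balances bias and stochastic error.

Write $u_i=(x_i-x_0)/h$, $K_i=K(u_i)$, $X_i=(1,u_i)^\top$, $\mu_2=\int u^2K(u)\,du$, $J=\operatorname{diag}(1,\mu_2)$ and $x^{\langle\theta\rangle}=\operatorname{sgn}(x)|x|^\theta$. Define

$$T_n=\begin{pmatrix}T_{n1}\\T_{n2}\end{pmatrix}=\begin{pmatrix}\widehat m(x_0)-m(x_0)-\frac12m''(x_0)\mu_2h^2\\ h(\widehat m'(x_0)-m'(x_0))\end{pmatrix},\qquad Z_n=\frac{J^{-1}}{B_N}\sum_iK_iX_i\xi_i^{\langle\theta\rangle}.$$

The centering is the same for all losses. Since $N\{1-E\cos(s\xi_0^{\langle\theta\rangle}/B_N)\}$ converges locally uniformly to a multiple of $|s|^\gamma$,

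$$Z_n\longrightarrow^d Z=(Z_1,Z_2)^\top=J^{-1}\int_{-1}^1K(u)(1,u)^\top dL(u),$$

where $L$ is the symmetric stable Lévy process with Lévy measure $\frac\gamma2|x|^{-1-\gamma}dx$.

A loss $\rho$ is *bowl-shaped* if it is even, lower semicontinuous, nondecreasing on $[0,\infty)$, not identically zero, and $\rho(0)=\rho(0+)=0$. Let $f$ be the density of $\varepsilon_0$ and put

$$A(\rho)=-2\int_0^\infty f'(r)\,d\rho(r).$$

A sequence $\{\rho_n\}$ of bowl-shaped losses with $A(\rho_n)<\infty$ is *admissible* if there are $R>0$, $c_1\in(0,1)$ and $\Lambda_n\ge1$ with $\log\Lambda_n=o(\log N)$ such that

- (a) $\rho_n(R)\le\Lambda_nA(\rho_n)$, and $\rho_n$ is Lipschitz on $[R,\infty)$ with constant $\Lambda_nA(\rho_n)$;
- (b) $\rho_n(x)\le c_1\rho_n(2x)$ for $0<x\le1/\Lambda_n$.

Thus a fixed bowl-shaped loss is admissible if it is Lipschitz outside a compact set and satisfies (b) near zero. Examples are the even convex losses with bounded derivative, the Tukey, Hampel and Cauchy losses, the powers $|x|^p$ with $0<p\le1$, and the loss $I(|x|>r)$ of Chernoff (1964).

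For an admissible loss define

$$\Psi_\rho(s)=\frac1{A(\rho)}\int_0^\infty\{f(r-s)-f(r+s)\}\,d\rho(r),\qquad \kappa(\rho)=\int_0^\infty\Psi_\rho(c_0t^{-\beta})\,dt.\tag{2}$$

By Fubini's theorem, $A(\rho)\Psi_\rho$ is the derivative of $s\mapsto E\{\rho(\varepsilon_0-s)-\rho(\varepsilon_0)\}$. Finally, let $\widehat f$ be the characteristic function of $\varepsilon_0$, let $C_*=c_0^\theta\,\Gamma(1-\theta)\sin(\pi\theta/2)$, and put

$$\kappa_p=C_*\,\frac{\int_0^\infty u^{\theta-p}\widehat f(u)\,du}{\int_0^\infty u^{1-p}\widehat f(u)\,du},\qquad-1\le p\le1.$$

The first theorem reduces the comparison of regular losses to that of the numbers $\kappa(\rho)$.

**Theorem 1** *Let $\{\rho_n\}$ be admissible. Suppose that $\gamma<3/2$, or that each $\rho_n$ is Lipschitz on $\mathbf R$ with constant $\Lambda_nA(\rho_n)$. Then*

$$\frac{T_n}{\kappa(\rho_n)r_n}-Z_n\longrightarrow^p0.\tag{3}$$

*Remark 1* For a fixed convex loss and $\alpha>1$, the resulting limit law corresponds to Theorem 3 of Chan and Zhang (2009). Our $\kappa(\rho)$ is $c_1/A$ in their notation. The factor $1/A$ appears in their equation (15), although not in their statement.

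**Theorem 2** *(i) $\kappa_p$ is strictly increasing on $[-1,1]$, and $\kappa(|\cdot|^p)=\kappa_p$ for $0<p\le1$.*

*(ii) Every admissible loss satisfies $\kappa(\rho)>\kappa_{-1}$.*

*(iii) Every convex admissible loss satisfies $\kappa(\rho)\ge\kappa_1$, with equality only for multiples of $|x|$.*

The next theorem is the main result. It requires no continuity of the losses.

**Theorem 3** *(i) For every admissible sequence $\{\rho_n\}$ and every $x>0$,*

$$\limsup_{n\to\infty}P(|T_{n1}|\le xr_n)\le P(\kappa_{-1}|Z_1|\le x).\tag{4}$$

*Every subsequential limit law of $T_{n1}/r_n$ is the convolution of the law of $\kappa_{-1}Z_1$ with another probability law. For a fixed loss, the inequality (4) is strict. If all $\rho_n$ are convex, then (4) holds with $\kappa_1$ in place of $\kappa_{-1}$, and LAD attains that bound.*

*(ii) Let $\ell_n\to0$ with $\log(1/\ell_n)=o(\log N)$. The modal losses*

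$$\rho_n^*(x)=1-\exp\{-x^2/(2\ell_n^2)\}$$

*are admissible and give $T_n/r_n\longrightarrow^d\kappa_{-1}Z$. They therefore attain (4) for every $x$.*

*Remark 2* The single choice $\ell_n=1/\log N$ is efficient for all error processes satisfying conditions 3 and 4. For symmetric stable innovations with $\widehat f(u)=\exp(-|su|^\alpha)$,

$$\kappa_p=C_*s^{1-\theta}\,\frac{\Gamma((1+\theta-p)/\alpha)}{\Gamma((2-p)/\alpha)} .$$

To match the stochastic error of the modal estimator, LAD then needs asymptotically $(\kappa_1/\kappa_{-1})^{1/d}$ times as many observations in the smoothing window. For $\gamma=3/2$ the values are as follows.

| $\alpha$ | $\kappa_1/\kappa_{-1}$ | $(\kappa_1/\kappa_{-1})^{1/d}$ |
|---|---|---|
| 1 | 1.80 | 5.8 |
| 2/3 | 4.43 | 87 |
| 1/2 | 11.05 | 1348 |

*Remark 3* The same $Z_n$ appears in (3) for all losses. Hence, for a fixed loss covered by Theorem 1,

$$T_{n1}(\rho)/T_{n1}(\rho_n^*)\longrightarrow^p\kappa(\rho)/\kappa_{-1}>1 .$$

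So the modal estimator has the smaller centered error with probability tending to one. This also shows that (4) is a bound for M-estimators and not for all estimators. If $\kappa_1/\kappa_{-1}$ were known, linear extrapolation from the LAD and modal estimates would give a centered error $o_p(r_n)$. We make no claim about losses of superlinear growth or about polynomially shrinking windows.

For the power losses, let

$$p_*=\frac{2\gamma-3}{2\gamma-2}<\frac12 .$$

For $0<p<1/2$, let $G_p$ be a continuous centered Gaussian field on $\mathbf R^2$, independent of $Z$, with stationary increments and

$$EG_p(t)^2=C_p\int K^2(u)|t_1+t_2u|^{1+2p}du,\qquad C_p=\frac{f(0)}{A(|\cdot|^p)^2}\int(|x+1|^p-|x|^p)^2dx .$$

Let $W^{(p)}$ be the minimizer of $G_p(t)+\frac12t^\top Jt$.

**Theorem 4** *Let $\rho(x)=|x|^p$ with $0<p\le1$.*

*(i) If $p>p_*$, then $T_n/r_n\longrightarrow^d\kappa_pZ$.*

*(ii) If $p<p_*$, then $N^{1/(3-2p)}T_n\longrightarrow^dW^{(p)}$ and $|T_{n1}|/r_n\longrightarrow^p\infty$.*

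*(iii) If $p=p_*$ and $P(|\xi_0|>x)\sim C_0x^{-\alpha}$, then $N^dT_n\longrightarrow^dC_0^{1/\gamma}\kappa_pZ+W^{(p)}$.*

*Remark 4* Suppose $\alpha<1$. If $\alpha>p_*$, the loss $|x|^\alpha$ does improve on LAD, but every smaller positive power above $p_*$ is better still. If $\alpha<p_*$, as for $\alpha=1/4$ and $\gamma=9/5$, it does not even attain the rate of LAD. For independent errors, non-standard rates of $L_p$ criteria were studied by Lai and Lee (2005). Fractional Brownian limits like that in (ii) occur for cusp-shaped contrasts in Chernoyarov et al. (2018).

## 3 Auxiliary lemmas

By condition 3, $\varepsilon_0$ is conditionally normal with variance $\tau^2=\sum_ja_j^2\sigma_{-j}^2\ge\sigma_0^2$. Thus $f=E\phi_\tau$, where $\phi_\tau$ is the $N(0,\tau^2)$ density, and $E\tau^{-3}<\infty$. In particular, $f$ is twice continuously differentiable, $f''(0)<0$, $f'<0$ on $(0,\infty)$, $\widehat f>0$ and $\int u^2\widehat f(u)\,du<\infty$.

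**Lemma 1** *Let $\rho$ be admissible and $s>0$. Then $\Psi_\rho(s)>f'(s)/f''(0)$. If $\rho$ is convex, then $\Psi_\rho(s)\ge\int_0^sf(u)\,du/f(0)$, with equality if and only if $\rho$ is a multiple of $|x|$.*

*Proof* For $j\in\{1,3\}$ and $r\ge0$, let $E_{j,r}$ denote expectation under the law of $\tau$ reweighted by $\tau^{-j}e^{-r^2/(2\tau^2)}$ and normalized. Two increasing functions of $\tau$ are nonnegatively correlated, so

$$E_{j,r}e^{-s^2/(2\tau^2)}\ge E_{j,0}e^{-s^2/(2\tau^2)}.$$

Also $\phi_\tau(r\mp s)=\phi_\tau(r)e^{-s^2/(2\tau^2)}e^{\pm rs/\tau^2}$. Hence, for $r,s>0$,

$$\frac{f(r-s)-f(r+s)}{-2f'(r)}=sE_{3,r}\Big[e^{-s^2/(2\tau^2)}\frac{\sinh(rs/\tau^2)}{rs/\tau^2}\Big]>sE_{3,0}e^{-s^2/(2\tau^2)}=\frac{f'(s)}{f''(0)},\tag{5}$$

$$\frac{f(r-s)+f(r+s)}{2f(r)}=E_{1,r}\big[e^{-s^2/(2\tau^2)}\cosh(rs/\tau^2)\big]>E_{1,0}e^{-s^2/(2\tau^2)}=\frac{f(s)}{f(0)}.\tag{6}$$

Averaging (5) over the probability measure $-2f'(r)\,d\rho(r)/A(\rho)$ proves the first claim.

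If $\rho$ is convex, then $\rho'(r)=\mu[0,r]$ for almost all $r>0$, where $\mu$ is a finite measure on $[0,\infty)$. Fubini's theorem gives

$$A(\rho)=2\int f\,d\mu,\qquad A(\rho)\Psi_\rho(s)=\int\!\!\int_0^s\{f(r-u)+f(r+u)\}\,du\,\mu(dr).$$

The two sides of (6) agree at $r=0$. The second inequality follows, with equality exactly when $\mu$ is concentrated at zero. □

**Lemma 2** *Let $w\ge0$ with $0<\int_0^\infty(u^\theta+u)w(u)\,du<\infty$, and let*

$$\Psi(s)=\int_0^\infty\sin(us)w(u)\,du\Big/\int_0^\infty uw(u)\,du .$$

*Then*

$$\int_0^\infty\Psi(c_0t^{-\beta})\,dt=C_*\int_0^\infty u^\theta w(u)\,du\Big/\int_0^\infty uw(u)\,du.$$

*The choice $w=u\widehat f$ gives $\Psi=f'/f''(0)$. The choices $w=u^{-p}\widehat f$, $0<p\le1$, and $w=ue^{-\ell_n^2u^2/2}\widehat f$ give $\Psi_\rho$ for $\rho=|\cdot|^p$ and $\rho=\rho_n^*$, respectively.*

*Proof* The integral $\int_0^\infty\sin(uc_0t^{-\beta})\,dt$ equals $C_*u^\theta$, and the integral of the absolute value is $Cu^\theta$. Fubini's theorem proves the formula. Fourier inversion identifies $f'/f''(0)$ and the case $p=1$, where $\Psi_\rho(s)=\int_0^sf/f(0)$.

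In the other cases, $\rho(x)$ is a multiple of $\int_0^\infty(1-\cos ux)w_0(u)\,du$, with $w_0=u^{-1-p}$ or $w_0=e^{-\ell_n^2u^2/2}$. Then $E\{\rho(\varepsilon_0-s)-\rho(\varepsilon_0)\}$ is the same multiple of $\int_0^\infty(1-\cos us)\widehat f(u)w_0(u)\,du$. Differentiate in $s$ and use $\Psi_\rho'(0)=1$. □

From now on, sums over $i$ run over the $O(N)$ indices with $|u_i|\le1$. Let $\mathcal F_i=\sigma(\xi_k,k\le i)$ and $y_i=\varepsilon_i-\xi_i$, so that $y_i$ is $\mathcal F_{i-1}$-measurable.

Part (ii) of the next lemma is a reduction principle of the type due to Surgailis (2002). We need a polynomial error bound that is uniform in the function. Its first step parallels Proposition 3.1 of Liu et al. (2024).

**Lemma 3** *There are constants $\eta>0$ and $C$ with the following properties.*

*(i) If the functions $\chi_i$ are bounded by 1 and are 1-Lipschitz, then*

$$\Big\|N^{-1}\sum_i\{\chi_i(y_i)-E\chi_i(y_i)\}\Big\|_2\le CN^{-\eta}.$$

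*(ii) Let $\psi$ be odd with $|\psi|,|\psi'|,|\psi''|\le1$. Put $\Psi(s)=E\psi(y_0+s)$ and $\kappa=\int_0^\infty\Psi(c_0t^{-\beta})\,dt$. Then, for $w_i=K_i$ or $w_i=K_iu_i$,*

$$\Big\|\sum_iw_i\{\psi(y_i)-\kappa\xi_i^{\langle\theta\rangle}\}\Big\|_1\le CN^{1/\gamma-\eta}.$$

*Proof* Fix $\gamma'\in(1,\gamma)$. Put $e_j=\|\min(1,|a_j\xi_0|)\|_2$ for $j\ge1$, and $e_j=0$ otherwise. Then $e_j\le Cj^{-\gamma'/2}$, so

$$\sum_ke_{i-k}e_{i'-k}\le C(1+|i-i'|)^{1-\gamma'}.\tag{7}$$

Let $\nabla_kF=F-E(F\mid\xi_l,\ l\ne k)$. For centered $F\in L^2$, the Hoeffding decomposition (Efron and Stein 1981) gives

$$\|F\|_2^2\le\sum_k\|\nabla_kF\|_2^2,\qquad\Big\|F-\sum_kE(F\mid\xi_k)\Big\|_2^2\le\sum_{k<l}\|\nabla_k\nabla_lF\|_2^2.\tag{8}$$

The operator $\nabla_k$ is a contraction in $L^2$ and annihilates variables that do not involve $\xi_k$. Hence

$$\|\nabla_k\chi_i(y_i)\|_2\le\|\chi_i(y_i)-\chi_i(y_i-a_{i-k}\xi_k)\|_2\le2e_{i-k},\qquad k<i.$$

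By (7) and (8), the variance of $\sum_i\chi_i(y_i)$ is at most $CN^{3-\gamma'}$. This proves (i).

For (ii), let $F=\sum_iw_i\psi(y_i)$, which is centered by symmetry. Set $w_k=0$ outside the smoothing window. We pass from $F$ to $\kappa\sum_kw_k\xi_k^{\langle\theta\rangle}$ in four steps.

First, we have

$$|\psi(y+a+b)-\psi(y+a)-\psi(y+b)+\psi(y)|\le4\min(1,|a|)\min(1,|b|).\tag{9}$$

Thus $\|\nabla_k\nabla_l\psi(y_i)\|_2\le4e_{i-k}e_{i-l}$ for $k\ne l$, and

$$\Big\|F-\sum_kE(F\mid\xi_k)\Big\|_2^2\le C\sum_{i,i'}(1+|i-i'|)^{2-2\gamma'}\le C(N\log N+N^{4-2\gamma'}).$$

Both $1$ and $4-2\gamma$ are less than $2/\gamma$. So this error is small enough when $\gamma'$ is close to $\gamma$.

Second, $E(F\mid\xi_k)=\sum_{j\ge1}w_{k+j}\Psi_j(a_j\xi_k)$, where $\Psi_j(s)=E\psi(y_0-a_j\xi_{-j}+s)$ is odd. By oddness and (9),

$$|\Psi(s)-\Psi_j(s)|=\big|E\{\Psi_j(s+a_j\xi_0)-\Psi_j(s)-\Psi_j(a_j\xi_0)+\Psi_j(0)\}\big|\le4e_j\min(1,|s|).$$

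Replacing every $\Psi_j$ by $\Psi$ therefore produces a centered error with variance at most $C\sum_k(\sum_j|w_{k+j}|e_j^2)^2\le CN$.

Third, replace $w_{k+j}$ by $w_k$. We use the inequality $E|\sum_kR_k|^q\le2\sum_kE|R_k|^q$ for independent centered variables and $1\le q\le2$ (von Bahr and Esseen 1965). Take $\eta_1\in(0,1/2)$ with $1+\eta_1<\min(\beta,\gamma)$. Since $(1+\eta_1)/\gamma-\eta_1<1/\gamma$, we can choose $q\in(1,\gamma/(1+\eta_1))$ with $1/q-\eta_1<1/\gamma$. Then

$$|\Psi(a_jx)|\le C|x|^{\theta(1+\eta_1)}j^{-1-\eta_1},\qquad E|\xi_0|^{q\theta(1+\eta_1)}<\infty.$$

Condition 2 gives $\sum_k|w_{k+j}-w_k|^q\le C\min(j,N)$. By Minkowski's inequality, the $L^q$ norm of the error is at most

$$C\sum_{j\ge1}j^{-1-\eta_1}\min(j,N)^{1/q}\le CN^{1/q-\eta_1}.$$

Finally, condition 4 gives $|\Psi(a_jx)-\Psi(c_0t^{-\beta}x)|\le C\min(1,|x|j^{-\beta-\nu})$ for $j\le t\le j+1$. Since $\int_0^\infty\Psi(c_0t^{-\beta}x)\,dt=\kappa x^{\langle\theta\rangle}$,

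$$\Big|\sum_{j\ge1}\Psi(a_jx)-\kappa x^{\langle\theta\rangle}\Big|\le C(1+|x|^{1/(\beta+\nu)}).$$

The difference is odd in $x$, and at $x=\xi_k$ the bound has a finite moment of some order $q'\in(\gamma,2]$. The last replacement therefore costs $CN^{1/q'}$ in $L^{q'}$. □

For the rest of this section, $\{\rho_n\}$ is admissible. Rescaling a loss does not change the estimator, so we assume $A(\rho_n)=1$. We drop $n$ from $\rho_n$ and $\Lambda_n$, and put

$$\rho^0(x)=\rho(|x|\wedge R),\qquad\rho^+(x)=\rho^0(x)I(x>0),\qquad\widetilde\rho(x)=\operatorname{sgn}(x)\rho(x).$$

Then $\rho-\rho^0$ is $\Lambda$-Lipschitz. The function $\widetilde\rho$ is nondecreasing, and its increments dominate those of $\rho$ in absolute value. For $s\ge0$, let

$$\omega(s)=\int\{\rho^+(x+s)-\rho^+(x)\}^2dx,\qquad v(s)=\omega(s)+\Lambda^2s^2.$$

Let $g$ be the density of $\xi_0$. By condition 3, $g$ and $g'$ are bounded.

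**Lemma 4** *(i) The function $v$ is continuous and nondecreasing, and $v(s)\le\Lambda^2(s+s^2)$. Moreover, $v(\lambda s)\le\lambda v(s)$ for $\lambda\le1$, and $v(\lambda s)\le4\lambda^2v(s)$ for $\lambda\ge1$. The same statements hold for $\omega$.*

*(ii) For every $y$, the increment $I=\widetilde\rho(y+\xi_0+s)-\widetilde\rho(y+\xi_0)$ satisfies*

$$0\le I\le\Lambda(2+s),\qquad EI\le C\Lambda s,\qquad EI^2\le Cv(s).$$

*(iii) We have $\int\{\rho^0(x+s)-\rho^0(x)\}^2dx\le4\omega(s)$. If $s\le\min(1/\Lambda,R/2)$, then also*

$$\int\{\rho^0(x+s)-\rho^0(x)\}^2f(x)\,dx\ge c\,\omega(s).$$

*Proof* We have $\omega(s)=\iint(s-|r-r'|)_+\,d\rho^+(r)\,d\rho^+(r')$. So $\omega$ is convex, nondecreasing and at most $\Lambda^2s$. By Minkowski's inequality, $\omega^{1/2}$ is subadditive. These facts give (i).

Part (ii) holds because $g$ is bounded and $\widetilde\rho(x)-\rho^+(x)+\rho^+(-x)$ is $\Lambda$-Lipschitz. The upper bound in (iii) follows from $\rho^0(x)=\rho^+(x)+\rho^+(-x)$.

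For the lower bound, the region $x<0$ contributes at most $s\rho(s)^2$ to $\omega(s)$. For $0<x<s$, condition (b) gives $\rho(x)\le\rho((x+s)/2)\le c_1\rho(x+s)$. So the interval $(0,s)$ contributes at least $(1-c_1)^2s\rho(s)^2$. A fixed fraction of $\omega(s)$ therefore comes from $(0,R)$, where $f$ is bounded below. □

The roughness of the loss is measured by a positive solution $q_n$ of $v(q_n)=Nq_n^4$. One exists by Lemma 4(i), and $q_n\le C\Lambda^{2/3}N^{-1/3}$ for large $n$.

Next put $\psi(y)=\int_0^\infty\{g(y-r)-g(y+r)\}\,d\rho(r)$. This function is odd, and Fubini's theorem gives

$$E\{\rho(y+\xi_0-s)-\rho(y+\xi_0)\}=-\int_0^s\psi(y-u)\,du,\qquad E\psi(y_0+s)=\Psi_\rho(s).\tag{10}$$

Every unit interval has $d\rho$-measure at most $2\Lambda$. Also, for $j\le2$,

$$\sum_{l\in\mathbf Z}\sup_{[l,l+1]}|g^{(j)}|\le CE(\sigma_0^{-j}+\sigma_0^{-j-1})<\infty.$$

Therefore

$$|\psi|+|\psi'|+|\psi''|\le C\Lambda.\tag{11}$$

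Together with Lemmas 1 and 2, this shows that $\kappa_{-1}<\kappa(\rho)\le C\Lambda$.

Let $\delta=\delta_n$ be any sequence with $\delta_n\asymp\max\{\kappa(\rho)r_n,q_n\}$, and put $\lambda_n=\kappa(\rho)r_n/\delta_n$. Then

$$r_n+h^2=O(\delta),\qquad N^{-d-o(1)}\le\delta\le N^{-\min(d,1/3)+o(1)},\qquad v(\delta)\le CNq_n^2\delta^2\le CN\delta^4.\tag{12}$$

Define

$$b_i=m(x_i)-m(x_0)-m'(x_0)(x_i-x_0)-\tfrac12m''(x_0)\mu_2h^2.$$

By conditions 1 and 2, $\max_i|b_i|=O(h^2)$ and $N^{-1}\sum_iK_iX_ib_i=o(h^2)$. The vector $T_n$ minimizes

$$M_n(t)=N^{-1}\sum_iK_i\Delta_i(t),\qquad\Delta_i(t)=\rho(\varepsilon_i+b_i-t^\top X_i)-\rho(\varepsilon_i+b_i),$$

over a square $\Theta_n$ of side $2M_0$, which eventually contains a fixed neighborhood of zero. Write $M_n=Q_n+U_n$, where

$$Q_n(t)=N^{-1}\sum_iK_iE\{\Delta_i(t)\mid\mathcal F_{i-1}\},$$

and let $G_n(t)=\delta^{-2}U_n(\delta t)$. Fix $k>4$ with $2/k<1-2d$.

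**Lemma 5** *For large $n$ and all $M\ge1$,*

$$\Big\|\sup_{t\in\Theta_n,\ |t|\ge M\delta}|U_n(t)|/|t|^2\Big\|_k\le C/M.\tag{13}$$

*The processes $G_n$ are asymptotically equicontinuous on compact sets. If $q_n=o(\delta)$, they converge to zero in probability, uniformly on compact sets.*

*Proof* Consider a martingale whose differences are bounded by $a$ and whose conditional variances sum to at most $b^2$. Its $L^k$ norm is at most $C(a+b)$ (Burkholder 1973, Theorem 21.1). By Lemma 4, for $|t-t'|\le s\le C$,

$$\|U_n(t)-U_n(t')\|_k\le C\{(v(s)/N)^{1/2}+\Lambda/N\}.$$

Let $S$ be a square of side $s\in[1/N,C]$. Divide it dyadically until the cells have side at most $1/N$, and link the center of each cell to that of its parent. At level $l$ there are $4^l$ links. The largest increment over them has $L^k$ norm at most

$$C4^{l/k}\{2^{-l/2}(v(s)/N)^{1/2}+\Lambda/N\}.$$

On a final cell with center $t_0$, we have $|\Delta_i(t)-\Delta_i(t_0)|\le I_i$. Here $I_i$ is the increment of $\widetilde\rho$ over the interval of length $2/N$ centered at $\varepsilon_i+b_i-t_0^\top X_i$. Thus, on this cell,

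$$|U_n(t)-U_n(t_0)|\le N^{-1}\sum_iK_i\{I_i-E(I_i\mid\mathcal F_{i-1})\}+C\Lambda/N.$$

The right-hand side has $L^k$ norm at most $C\Lambda/N$, and there are $O(N^2)$ final cells. Summing over the levels and using $k>4$, we obtain

$$\Big\|\sup_{t,t'\in S}|U_n(t)-U_n(t')|\Big\|_k\le C\{(v(s)/N)^{1/2}+\Lambda N^{2/k-1}\}.$$

For $s=\lambda\delta$, Lemma 4(i), (12) and the choice of $k$ bound this by

$$C\max(\lambda^{1/2},\lambda)\,q_n\delta+o(\delta^2),\tag{14}$$

where the last term does not depend on $\lambda$.

Since $U_n(0)=0$, summing over the shells $2^jM\delta\le|t|\le2^{j+1}M\delta$ gives (13). Next, cover a compact set by $O(\lambda^{-2})$ squares of side $\lambda<1$. The largest oscillation of $G_n$ over these squares has norm at most $C\lambda^{1/2-2/k}+o(1)$, which proves equicontinuity. The last claim is immediate from (14). □

**Lemma 6** *We have $T_n=O_p(\delta)$ and, uniformly on compact sets,*

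$$\delta^{-2}M_n(\delta t)=G_n(t)+\tfrac12t^\top Jt-\lambda_nt^\top JZ_n+o_p(1).\tag{15}$$

*Proof* Fix $0<\eta_0<\min(\eta/4,d,1/3)$. By (10), (11) and Taylor's formula,

$$\begin{aligned}Q_n(t)={}&-\frac1N\sum_iK_i\,t^\top X_i\{\psi(y_i)+b_i\psi'(y_i)\}+\frac1{2N}\sum_iK_i(t^\top X_i)^2\psi'(y_i)\\&+O\big(\Lambda|t|(h^4+|t|^2)\big).\end{aligned}$$

Note that $E\psi'(y_i)=\Psi_\rho'(0)=1$. After dividing by $C\Lambda$, apply Lemma 3(ii) to the terms with $\psi$ and Lemma 3(i) to those with $\psi'$. Since $\Lambda=N^{o(1)}$, we obtain, uniformly in $|t|\le N^{-\eta_0}$,

$$Q_n(t)=\tfrac12t^\top Jt-\kappa(\rho)r_nt^\top JZ_n+o_p(1)(r_n|t|+|t|^2).\tag{16}$$

This proves (15).

For larger $t$, let $D(s)=\int_0^s\Psi_\rho(u)\,du$. By Lemma 1 and (11), $cs^2\le D(s)\le C\Lambda s^2$ on bounded sets. Hence, on $\Theta_n$,

$$EQ_n(t)=N^{-1}\sum_iK_i\{D(t^\top X_i-b_i)-D(b_i)\}\ge c|t|^2-C\Lambda h^4.$$

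The function $Q_n-EQ_n$ is $C\Lambda$-Lipschitz. By Lemma 3(i), its $L^2$ norm at each point is at most $C\Lambda N^{-\eta}$. A grid of mesh $N^{-\eta/2}$, which has $O(N^\eta)$ points, gives

$$\sup_{\Theta_n}|Q_n-EQ_n|=O_p(\Lambda N^{-\eta/2}).$$

So, with probability tending to one, $Q_n(t)\ge c|t|^2$ for all $t\in\Theta_n$ with $|t|\ge N^{-\eta_0}$.

Combine this with (13), (16) and the tightness of $Z_n$. For $M$ and $n$ large, with probability arbitrarily close to one, $M_n(t)>0=M_n(0)$ for all $t\in\Theta_n$ with $|t|\ge M\delta$. □

To describe the limit of $G_n$, let

$$V_n(s)=\frac1{N\delta^4}\int\{\rho^0(x+\delta|s|)-\rho^0(x)\}^2f(x)\,dx .$$

**Lemma 7** *Every subsequence contains a further subsequence along which $V_n$ converges locally uniformly, say to $V$. Along any such subsequence the following hold.*

*(i) Either $V\equiv0$, or $V(s)>0$ for all $s\ne0$. The latter occurs if $q_n\asymp\delta$.*

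*(ii) $(G_n,Z_n)\longrightarrow^d(G,Z)$, with uniform convergence on compact sets in the first coordinate. Here $G$ is a continuous centered Gaussian field, independent of $Z$, with $G(0)=0$ and*

$$E\{G(t)-G(t')\}^2=\mathcal V(t-t'),\qquad\mathcal V(t)=\int K^2(u)V(t_1+t_2u)\,du .$$

*Proof* By Lemma 4 and (12), $|V_n(s)^{1/2}-V_n(s')^{1/2}|^2\le C|s-s'|$ when $|s-s'|\le1$. So the Arzelà–Ascoli theorem applies.

Since $\Lambda\delta\to0$, Lemma 4 also gives $V_n(s)\asymp\omega(\delta)/(N\delta^4)$ for each fixed $s\ne0$. If $q_n\asymp\delta$, then $v(\delta)\asymp N\delta^4$, while $\Lambda^2\delta^2=o(N\delta^4)$. This proves (i).

For (ii), we first find the sum of the conditional variances of the martingale $G_n(t)-G_n(t')$. Replacing $\rho$ by $\rho^0$ and omitting the conditional centering changes each term by $O(\Lambda/(N\delta))$. This is negligible, because $\Lambda^2/(N\delta^2)\to0$. What remains is $N^{-1}\sum_iK_i^2\chi_i(y_i)$, where

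$$\chi_i(y)=\frac1{N\delta^4}\int\{\rho^0(x+\delta|s_i|)-\rho^0(x)\}^2g(x-y-b_i')\,dx,$$

with $s_i=(t-t')^\top X_i$ and deterministic shifts $b_i'=O(\delta)$. The functions $\chi_i$ and $\chi_i'$ are uniformly bounded, and $E\chi_i(y_i)=V_n(s_i)+O(\delta)$. By Lemma 3(i), the sum converges in probability to $\mathcal V(t-t')$. The conditional covariances converge by polarization.

Now let $\sum_id_i$ be a fixed linear combination of values of $G_n$, and let $\sum_iz_i$ be a fixed linear combination of the coordinates of $Z_n$. Then $z_i$ is a function of $\xi_i$ alone, and

$$|d_i|\le C\Lambda/(N\delta^2)\to0,\qquad E(d_i^2\mid\mathcal F_{i-1})\le C/N.$$

Split according to whether $|\xi_i|^\theta\le aB_N$. The Cauchy–Schwarz inequality and Karamata's theorem give, for each $a>0$,

$$E\big(|e^{\mathrm id_i}-1|\,|e^{\mathrm iz_i}-1|\ \big|\ \mathcal F_{i-1}\big)\le\frac CN\big\{a^{1-\gamma/2}+o(1)a^{-\gamma}\big\}.$$

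The left-hand side is therefore $o(1/N)$, uniformly in $i$ and in the sample point. Hence

$$E(e^{\mathrm i(d_i+z_i)}\mid\mathcal F_{i-1})=1-\tfrac12E(d_i^2\mid\mathcal F_{i-1})+(Ee^{\mathrm iz_i}-1)+o(1/N).$$

Each of these factors is $1+O(1/N)$, so their product $\Pi_n$ is bounded away from zero. It converges in probability to the product of the required Gaussian and stable characteristic functions. Since $E[\exp\{\mathrm i\sum_i(d_i+z_i)\}/\Pi_n]=1$, bounded convergence gives the same limit for $E\exp\{\mathrm i\sum_i(d_i+z_i)\}$. Lemma 5 supplies tightness and the continuity of $G$. □

The last lemma excludes an atom in the Gaussian part of the limit. Cattaneo et al. (2025) prove such a result when the drift lies in the reproducing kernel Hilbert space of the field. That condition is not available for an arbitrary $V$, so we give a direct argument. Like theirs, it uses Gaussian shifts and stationarity of increments.

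**Lemma 8** *Suppose that $V_n\to V$ and $\lambda_n\to\lambda$ along a subsequence. Then $M(t)=G(t)+\frac12t^\top Jt$ almost surely has a unique minimizer $W=(W_1,W_2)^\top$, which is independent of $Z$. Along the subsequence,*

$$T_n/\delta_n\longrightarrow^d\lambda Z+W.$$

*If $V\not\equiv0$, then $P(W_1=0)=0$.*

*Proof* By (13) and Fatou's lemma, $G(t)/|t|^2\to0$ almost surely as $|t|\to\infty$. So the minimum is attained. Uniqueness is trivial if $V\equiv0$. Otherwise it follows from Lemma 2.6 of Kim and Pollard (1990): a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer.

By (15) and Lemma 7, the rescaled criterion converges to

$$G(t)+\tfrac12(t-\lambda Z)^\top J(t-\lambda Z)-\tfrac12\lambda^2Z^\top JZ .$$

The field $G$ has stationary increments and is independent of $Z$. So, given $Z$, this function has a unique minimizer, distributed as $\lambda Z+W$. Since $T_n/\delta$ is tight, the argmax theorem (van der Vaart and Wellner 1996, Theorem 3.2.2) gives the stated convergence.

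Suppose now that $V\not\equiv0$, and write $t=(s,u)$. Since $K$ and $V$ are even, $\mathcal V$ is even in each coordinate. Also $\mathcal V(1,0)>\mathcal V(0,0)=0$. Let $\chi_0$ be a smooth probability density on $\mathbf R^2$, even in each coordinate and supported close to zero. Put

$$\chi(s,u)=\int_{-\infty}^s\{\chi_0(a-1,u)+\chi_0(a+1,u)-2\chi_0(a,u)\}\,da.$$

Then $\chi$ is smooth, compactly supported and odd in $s$, and $\int\mathcal V\,\partial_s\chi>0$. For rational $z$, define

$$S_z=\iint\chi(s,u-z)G(s,u)\,ds\,du,\qquad H_z(s,u)=E\{G(s,u)S_z\}=-\tfrac12(\mathcal V*\chi)(s,u-z).$$

The function $H_z$ is smooth and odd in $s$, and $\partial_sH_z(0,z)\ne0$. As the $H_z$ are translates of one another, for every $u$ there is a rational $z$ with $\partial_sH_z(0,u)\ne0$.

Write $G=G^{(z)}+S_zH_z/ES_z^2$, where $G^{(z)}$ is independent of $S_z$. Given $G^{(z)}$, each value $M(t)$ is affine in $S_z$, and the values on the line $s=0$ do not depend on $S_z$. The values of $S_z$ for which the minimum is attained on this line therefore form an interval. Almost surely, $S_z$ is not an endpoint of it. Consequently, almost surely on $\{W_1=0\}$, for each rational $z$ there is $a>0$ such that

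$$M(t)-M(W)\ge a|H_z(t)|\quad\text{for all }t.$$

Choose $z$ with $\partial_sH_z(W)\ne0$. Then $M(s,u)-M(W)\ge a'|s|$ in a neighborhood of $W$, for some $a'>0$. Outside this neighborhood, $M-M(W)$ is bounded away from zero. It follows that

$$G_*(s)=\min_u\{G(s,u)+\tfrac12\mu_2u^2\}=\min_uM(s,u)-\tfrac12s^2$$

has a strict local minimum at $s=0$.

But $G_*$ has stationary increments, so the probability of a strict local minimum at $s$ does not depend on $s$. A function has at most countably many strict local minima. By Fubini's theorem, this probability is zero. □

## 4 Proofs of main results

*Proof of Theorem 1.* If $\gamma<3/2$, then $d<1/3$, and so $q_n\le N^{-1/3+o(1)}=o(r_n)$. In the Lipschitz case, $v(s)\le C\Lambda^2s^2$ for $s\le1$, so $q_n\le C\Lambda N^{-1/2}=o(r_n)$.

In both cases take $\delta_n=\kappa(\rho_n)r_n$. By Lemmas 5 and 6, uniformly on compact sets,

$$\delta_n^{-2}M_n(\delta_nt)=\tfrac12(t-Z_n)^\top J(t-Z_n)-\tfrac12Z_n^\top JZ_n+o_p(1).$$

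Both $T_n/\delta_n$ and $Z_n$ are tight. Comparing the values at these two points gives (3). Note that the argument uses only $q_n=o(r_n)$. □

*Proof of Theorem 2.* The ratio $\kappa_p/C_*$ is the mean of $u^{\theta-1}$ under the density proportional to $u^{1-p}\widehat f(u)$ on $(0,\infty)$. Passing from $p$ to $p'>p$ reweights this density by $u^{p-p'}$. The functions $u^{\theta-1}$ and $u^{p-p'}$ are both strictly decreasing, and hence positively correlated. So $\kappa_{p'}>\kappa_p$.

Lemma 2 gives $\kappa(|\cdot|^p)=\kappa_p$. It also shows that inserting the two lower bounds of Lemma 1 into (2) yields $\kappa_{-1}$ and $\kappa_1$, respectively. Parts (ii) and (iii) follow. □

*Proof of Theorem 3.* (i) Take $\delta_n=\max\{\kappa(\rho_n)r_n,q_n\}$. Every subsequence has a further subsequence along which

$$V_n\to V,\qquad\lambda_n\to\lambda\in[0,1],\qquad\delta_n/r_n\to\lambda'\in[\kappa_{-1},\infty].$$

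It suffices to argue along such a subsequence. By Lemma 8, $T_{n1}/\delta_n\longrightarrow^d\lambda Z_1+W_1$.

This limit has no atom at zero. If $\lambda>0$, this holds because $Z_1$ has a density and is independent of $W_1$. If $\lambda=0$, then eventually $\delta_n=q_n$, and Lemmas 7(i) and 8 apply.

Suppose that $\lambda'=\infty$. Then $P(|T_{n1}|\le xr_n)\to0$ for every $x$. So (4) holds strictly, and $T_{n1}/r_n$ has no limit law.

Suppose that $\lambda'<\infty$. Then

$$T_{n1}/r_n\longrightarrow^d\kappa Z_1+\lambda'W_1,\qquad\kappa=\lambda\lambda'=\lim\kappa(\rho_n)\ge\kappa_{-1}.$$

The density of $Z_1$ is symmetric and unimodal. Conditioning on $W_1$ therefore gives

$$P(|\kappa Z_1+\lambda'W_1|\le x)\le P(\kappa|Z_1|\le x)\le P(\kappa_{-1}|Z_1|\le x),$$

which proves (4). By stability, $\kappa Z_1$ has the law of

$$\kappa_{-1}Z_1+(\kappa^\gamma-\kappa_{-1}^\gamma)^{1/\gamma}Z_1',$$

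where $Z_1'$ is an independent copy of $Z_1$. This proves the convolution statement.

By Theorem 2, $\kappa>\kappa_{-1}$ for a fixed loss, and $\kappa\ge\kappa_1$ for convex losses. Theorem 1 shows that LAD attains the latter bound.

(ii) Since $|f'(x)|\le|f''(0)|\,|x|$, dominated convergence gives

$$A(\rho_n^*)=-2\int_0^\infty f'(\ell_nz)\,ze^{-z^2/2}dz\sim\sqrt{2\pi}\,|f''(0)|\,\ell_n.$$

The loss $\rho_n^*$ is bounded by 1 and is $\ell_n^{-1}$-Lipschitz. For $0<x\le\ell_n$ and $z=e^{-x^2/(2\ell_n^2)}$,

$$\rho_n^*(2x)/\rho_n^*(x)=1+z+z^2+z^3\ge2.$$

So the sequence is admissible with $\Lambda_n=C\ell_n^{-2}$, and Theorem 1 applies. By Lemma 2,

$$\kappa(\rho_n^*)=C_*\frac{\int_0^\infty u^{1+\theta}e^{-\ell_n^2u^2/2}\widehat f(u)\,du}{\int_0^\infty u^2e^{-\ell_n^2u^2/2}\widehat f(u)\,du}\to\kappa_{-1}.$$

This completes the proof. □

*Proof of Theorem 4.* Normalize $\rho$ by $A(|\cdot|^p)$, and take $R=1$ and $\Lambda$ constant. As $s\to0$, direct integration gives $v(s)=O(s^2\log(1/s))$ for $p\ge1/2$, and $v(s)\asymp s^{1+2p}$ for $p<1/2$. Hence

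$$q_n=N^{-1/2+o(1)}\quad(p\ge1/2),\qquad q_n\asymp N^{-1/(3-2p)}\quad(p<1/2).$$

The equation $1/(3-2p)=d$ has the solution $p=p_*$. If $p>p_*$, then $q_n=o(r_n)$, and the proof of Theorem 1 gives (i).

In cases (ii) and (iii), take $\delta_n=N^{-1/(3-2p)}$, so that $N\delta_n^4=\delta_n^{1+2p}$. The substitution $x=\delta_nz$ and dominated convergence give $V_n(s)\to C_p|s|^{1+2p}$. Thus $G=G_p$. In case (ii), $\lambda_n\to0$ and $\delta_n/r_n\to\infty$. In case (iii), $B_N\sim(C_0N)^{1/\gamma}$, so $\lambda_n\to C_0^{1/\gamma}\kappa_p$. The remaining assertions follow from Lemma 8. □
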